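# The price of a shooting node: sharp power laws for convex relaxations of nonlinear oscillators

Claude

*Autonomous unpublished manuscript*

## Summary

How narrow must a box of controls be before its convex multiple shooting relaxation determines the state at a late time $T$, and how does this depend on the shooting grid? We answer this for families of curved periodic orbits with varying period. We assume a fixed number of constant controls, accurate Hessian enclosures, and state bounds generated by the shooting recursion.

With a fixed number $n$ of comparable intervals and nodes away from turning points, the critical width of the $\alpha$BB relaxation is $T^{-\gamma_n}$, where $\gamma_n=1,2,\frac52,3,\frac{13}4,\dots\to4$. On fine nonresonant equidistant grids with step $h$, it is $T^{-3}(1+h)^{-1}$. Synchronizing the nodes with a point of the orbit where the velocity is parallel to an axis improves these widths to $T^{-2+2^{1-n}}$ and $T^{-2}$. No convex relaxation on any grid of the respective regime does better. For a Lotka–Volterra problem, we deduce the exact order of the smallest Branch&Bound tree that branches on the control.

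## KEYWORDS

global optimization, multiple shooting, optimal control, wrapping effect

## 1 | INTRODUCTION

We study lower bounds for the following problem when its horizon is long.

**Definition 1.** (Control problem with convex objective)

$$\min_{q\in\mathcal Q_0}\ E(x(T))\quad\text{subject to}\quad \dot x(t)=f(x(t)),\quad x(0)=q,\quad x(t)\in\mathcal X,\quad t\in[0,T].\tag{1}$$

Here $\mathcal Q_0\subset\mathcal X\subset\mathbb R^d$ are compact boxes and $E:\mathbb R^d\to\mathbb R$ is convex. The first $n_x$ components of $x$ are differential states. The remaining ones are constant controls, for which $f_l\equiv0$. Sides of $\mathcal Q_0$ of length zero represent fixed initial values.

**Assumption 2.** (Nonlinear oscillation)

The function $f$ is smooth, and solutions starting in $\mathcal X$ exist for all $t\ge0$. All solutions starting near $\mathcal Q_0$ are nonconstant and periodic and stay in the interior of $\mathcal X$. Their minimal period $P$ is a smooth function of the initial value. There is an index $k_*$, belonging to a side of $\mathcal Q_0$ of positive length, such that for every $q\in\mathcal Q_0$ and its solution $x(\cdot)$:

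- (A1) $\partial P/\partial x_{k_*}(q)\ne0$;
- (A2) $\nabla P(x(t))\cdot\ddot x(t)\ne0$ for all $t$;
- (A3) the zeros of $\dot x_1,\dots,\dot x_{n_x}$, called *turning points*, are simple.

**Remark 3.** (Meaning of the assumption)

For $n_x=2$, condition (A2) says that the orbit has nonzero curvature and that the period changes across it. It then implies (A3). The Lotka–Volterra system is treated in Section 5.

Diedam and Sager [1] applied the $\alpha$BB method [2,3] to the matching conditions of direct multiple shooting [4]. They showed that additional nodes tighten the relaxation under a monotonicity hypothesis, their Assumption 15. They attribute the gain to the restart of the sensitivity enclosures at each node, which counters exponential growth in time. They also suggest varying the grid within the Branch&Bound tree.

We ask what growth in time remains, and whether a node has a cost of its own. To state the answer, we distinguish several kinds of grids.

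**Definition 4.** (Boxes and grids)

A box $\mathcal Q\subseteq\mathcal Q_0$ has *width* $w$ if its longest side has length $w$ and side $k_*$ has length at least $w/2$. We fix a reference point $\hat q\in\mathcal Q$, with solution $\hat x(\cdot)$ and orbit $\Gamma$. For a grid $0=t_0<\dots<t_n=T$, put $h_i=t_{i+1}-t_i$ and $h=\max_i h_i$.

- As $T\to\infty$, grids are *coarse* if $n$ is fixed and all $h_i$ are of order $T$. They are *fine* if $h=O(T/\log^2T)$.
- A node $t_i$ is *$\eta$-oblique* if $|\dot{\hat x}_l(t_i)|\ge\eta$ for all $l\le n_x$.
- A grid is *synchronized* if its interior nodes lie in $t_*+P(\hat q)\mathbb Z$, where $\dot{\hat x}(t_*)$ is parallel to a coordinate axis.

For $n_x=2$, every turning point can serve as $t_*$.

We show that there is a critical width $w^*$. Well below it, the relaxed terminal states shrink to a point. Well above it, they fill the convex hull of the whole orbit. Table 1 lists the results, which hold for Hessian enclosures satisfying Assumption 7.

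**TABLE 1** Critical widths of the $\alpha$BB relaxation

| Nodes | Coarse grids | Fine grids | Optimal among |
|---|---|---|---|
| Oblique (coarse), or equidistant and nonresonant (fine) | $T^{-\gamma_n}$ | $T^{-3}(1+h)^{-1}$ | relaxations over boxes on that grid |
| Synchronized | $T^{-\beta_n}$ | $T^{-2}$ | all convex relaxations on all grids of the regime |

The exponents are

$$\gamma_1=1,\quad\gamma_2=2,\quad\gamma_{n+2}=2+\tfrac12\gamma_n,\qquad\qquad\beta_n=2-2^{1-n}.\tag{2}$$

Two consequences stand out.

- *The number of nodes.* On coarse grids, every additional node worsens the exponent. On fine equidistant grids, refinement improves the order until the step is comparable to the period, and no further.
- *The position of the nodes.* Moving nodes by less than one period can change the exponent.

The closest analyses come from validated integration. The wrapping effect and its reduction by moving frames and zonotopes are classical [5,6]. Houska, Villanueva, and Chachuat [7] give conditions under which set-valued integrators remain stable near asymptotically stable orbits, which Assumption 2 excludes. Schaber, Scott, and Barton [8] prove second-order convergence of ODE relaxations and bound the time-dependent prefactor from above. Lampel and Sager [9] compare shooting strategies for local Newton-type methods. We are not aware of earlier matching upper and lower bounds that depend on the grid. Accumulating quadratic defects along the linearized flow, as in Lemma 13, is a standard device, and so is aligning enclosures with the flow [5,7].

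Section 2 introduces coordinates near the orbit, and Section 3 defines the relaxations. Section 4 states and proves the results of Table 1. Section 5 converts them into tree sizes. Sections 6 and 7 discuss their scope and conclude.

## 2 | PRELIMINARIES

We use the maximum norm and denote the flow by $\Phi_t$. The smallest box containing a set $K$ is $\Box K$. A *state vector* is a vector whose control components vanish.

Asymptotic statements refer to sequences of boxes, reference points, and grids with $T\to\infty$. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$. All constructions below can be made locally uniformly in $\hat q$, so their constants are uniform on $\mathcal Q_0$. In Sections 2 to 4 and in the Appendix, we rescale time so that $P(\hat q)=1$.

Put $I=1/P-1$ and $\Psi(\tau,x)=\Phi_{\tau P(x)}(x)$. Then $I$ is constant on orbits, $\Psi$ is $1$-periodic in $\tau$, and

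$$\Phi_t(x)=\Psi(t+tI(x),x).\tag{3}$$

On a small invariant neighborhood $U\subset\mathcal X$ of $\Gamma$, the derivatives of $\Psi$ and $I$ are bounded. Since $\Psi(0,x)=x$, differentiation of (3) gives

$$|D\Phi_t|\le C(1+t),\qquad|D^2\Phi_t|\le Ct(1+t)\qquad\text{on }U.\tag{4}$$

Take a small hypersurface through $\hat q$ transversal to $f$. We have $\nabla I\ne0$ and $\nabla I\cdot f=0$, so it has a parametrization $y(u)$ with $y(0)=\hat q$ and $I(y(u))=u_1$. After shrinking $U$, the map $Y(\phi,u)=\Psi(\phi,y(u))$ is a diffeomorphism onto $U$, with $\phi$ taken modulo $1$. At node $t_i$, we write

$$\langle\theta,u\rangle_i:=Y(t_i+\theta,u)$$

and call $\theta$ the *phase*. Thus $\hat x(t_i)=\langle0,0\rangle_i$, and the flow is a shear:

$$\Phi_{t_j-t_i}\langle\theta,u\rangle_i=\langle\theta+(t_j-t_i)u_1,\ u\rangle_j.\tag{5}$$

By (A2), $\nabla I(\hat x)\cdot\ddot{\hat x}$ has a constant sign $\sigma\in\{-1,1\}$. The next lemma shows that passing to the midpoint of a chord changes the frequency $1+u_1$.

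**Lemma 5.** (Chords)

There are $\epsilon_0,c_0>0$ and $C_0\ge1$ with the following property. Let $z=(\phi,u)$ and $\delta=(\delta_0,\delta')$ satisfy $|u|,|\delta|\le\epsilon_0$. For $\mu\in[0,1]$,

$$(1-\mu)Y(z-\delta)+\mu Y(z+\delta)=Y\big(z+(2\mu-1)\delta+e\big),\qquad|e|\le C_0|\delta|^2.$$

The vector $e=(e_0,e_1,\dots,e_{d-1})$ is continuous in $\mu$ and vanishes at $\mu=0,1$. If $\mu=\frac12$ and $|\delta'|\le\epsilon_0|\delta_0|$, then $\sigma e_1\ge c_0\delta_0^2$.

**Proof.** The first statements follow from Taylor's formula and the smooth local inverse of $Y$. The midpoint equals $Y(z)+\frac12D^2Y(z)[\delta,\delta]+O(|\delta|^3)$. Applying $I$ gives

$$e_1=\tfrac12\big(\nabla I(\hat x(\phi))\cdot\ddot{\hat x}(\phi)+O(\epsilon_0)\big)\delta_0^2 .$$

This proves the last statement for small $\epsilon_0$. $\square$

## 3 | CONVEX RELAXATIONS OF THE MATCHING CONDITIONS

We describe a relaxation by the sets $K_i$ of values that the shooting variable $s_i$ can reach. The resulting lower bound is $\min_{K_n}E$.

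### 3.1 | The $\alpha$BB relaxation

**Definition 6.** (Relaxed matching conditions)

Let $K_0=\mathcal Q$. Given $K_i$, let $\mathcal S_i=\Box K_i=[\underline s,\bar s]$ have side lengths $b_k$. Let $\mathcal H$ be an interval Hessian of the $j$th component $\Phi^j_{h_i}$ on $\mathcal S_i$. Omitting coordinates with $b_k=0$, the scaled Gershgorin rule [3] gives

$$\alpha^{\rm cv}_k=\tfrac12\max\Big\{0,-\underline{\mathcal H}_{kk}+\sum_{l\ne k}|\mathcal H_{kl}|\frac{b_l}{b_k}\Big\},\qquad\alpha^{\rm cc}_k=\tfrac12\max\Big\{0,\overline{\mathcal H}_{kk}+\sum_{l\ne k}|\mathcal H_{kl}|\frac{b_l}{b_k}\Big\},$$

where $|\mathcal H_{kl}|$ is the largest absolute value in the interval. For control components we take $\mathcal H=0$. The set $K_{i+1}$ consists of all $y\in\mathcal X$ for which some $s\in K_i$ satisfies, for every $j$,

$$-\sum_k\alpha^{\rm cv}_k(\bar s_k-s_k)(s_k-\underline s_k)\ \le\ y_j-\Phi^j_{h_i}(s)\ \le\ \sum_k\alpha^{\rm cc}_k(\bar s_k-s_k)(s_k-\underline s_k).\tag{6}$$

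These inequalities imply

$$|y_j-\Phi^j_{h_i}(s)|\le\tfrac18\sum_{k,l}|\mathcal H_{kl}|\,b_kb_l.\tag{7}$$

The unscaled rule used in [1] omits the factors $b_l/b_k$. It gives (7) with $b_k^2$ in place of $b_kb_l$.

**Assumption 7.** (Accurate Hessian enclosures)

There is a constant $C$ such that, whenever $\mathcal S_i\subset U$,

$$|\mathcal H_{kl}|\le C\Big(\max_{\mathcal S_i}|\partial_k\partial_l\Phi^j_{h_i}|+h_i\operatorname{diam}\mathcal S_i\Big).$$

For bounded steps, this is ordinary first-order accuracy of the enclosure. For long steps, it is an idealization that separates the cost of the nodes from overestimation inside the integrator. It is used only to prove tightness.

**Remark 8.** (Valid state bounds)

Algorithm 3 of [1] also clips the boxes with the values of the estimators at a single point, which leads to sides of length $O(w^2)$. We omit this step. A valid box must contain the reachable set, whose diameter at a fixed time is of order $w$. The box $\Box K_i$ is the smallest one implied by the relaxed matching conditions up to time $t_i$.

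### 3.2 | General relaxations

**Definition 9.** (Convex relaxations and box relaxations)

A *convex relaxation* is a sequence of compact convex sets $K_i\subseteq\mathcal X$ with $K_0=\mathcal Q$ and $K_{i+1}\supseteq\Phi_{h_i}(K_i)\cap\mathcal X$. It is a *box relaxation* if $K_{i+1}$ also contains every $y\in\mathcal X$ such that, for some $s\in K_i$, the pair $(s,y)$ lies in the convex hull of the graph of $\Phi_{h_i}$ over $\Box K_i$.

The constraints (6) are convex and hold on that graph. Hence $\alpha$BB is a box relaxation. So is any other valid convexification of the matching conditions over boxes containing $K_i$, including convex envelopes. Convex relaxations also include methods that enclose the image of each set in an ellipsoid or a polytope.

**Definition 10.** (Tightness and collapse)

Let $\varrho_i=\max_{s\in K_i}|s-\hat x(t_i)|$. A sequence of relaxations is *tight* if $\varrho_n\to0$. It *collapses* if $\max_{x\in\Gamma}\operatorname{dist}(x,K_n)\to0$.

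In the first case, the lower bound is $E(\hat x(T))+o(1)$, so its gap on $\mathcal Q$ tends to zero. In the second case, it is at most $\min_{\operatorname{conv}\Gamma}E+o(1)$, because $K_n$ is convex.

## 4 | THEORETICAL RESULTS

Assumptions 2 and 7 are in force throughout this section.

**Theorem 11.** (Grids that ignore the orbit)

There is an integer $k_0$, depending only on $f$ and $\mathcal Q_0$, with the following property. Fix $\eta,\nu>0$ and consider one of two cases.

(a) The grids are coarse, their interior nodes are $\eta$-oblique, and $w^*=T^{-\gamma_n}$.

(b) The grids are fine and equidistant, $w^*=T^{-3}(1+h)^{-1}$, and the step is *nonresonant*:

$$\operatorname{dist}\big(kh/P(\hat q),\mathbb Z\big)\ge\nu\min\{1,h/P(\hat q)\},\qquad k=1,\dots,k_0.\tag{8}$$

If $w\ll w^*$, then the $\alpha$BB relaxation is tight, with either Gershgorin rule. If $w\gg w^*$, then every box relaxation collapses.

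For small $\nu$, condition (8) admits all sufficiently small steps. Among the others, it excludes only small neighborhoods of finitely many residues modulo the period.

**Theorem 12.** (Synchronized grids are optimal)

Let $w^*=T^{-\beta_n}$ for coarse grids and $w^*=T^{-2}$ for fine grids. If $w\ll w^*$ and the grids are synchronized, then the $\alpha$BB relaxation with the scaled rule is tight. If $w\gg w^*$, then every convex relaxation collapses, wherever the nodes lie on the orbit.

For example, let $T^{-2}\ll w\ll T^{-1}$. Then single shooting is tight, but one oblique node at $T/2$ causes collapse. With valid boxes and accurate Hessians, multiple shooting therefore need not dominate single shooting. Compare Theorem 16 of [1].

### 4.1 | Tightness

**Lemma 13.** (Accumulation of defects)

For the $\alpha$BB relaxation with either rule, as long as $\varrho_0,\dots,\varrho_{i-1}$ are below a fixed small constant,

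$$\varrho_i\le C(1+t_i)w+C\sum_{j<i}(1+t_i-t_{j+1})\,h_j(1+h_j)\,\varrho_j^2.\tag{9}$$

**Proof.** Each $s_i\in K_i$ ends a chain of points $s_j\in K_j$ linked by (6). By (4), (7), Assumption 7, and Taylor's formula,

$$s_{j+1}-\hat x(t_{j+1})=D\Phi_{h_j}(\hat x(t_j))\big(s_j-\hat x(t_j)\big)+O\big(h_j(1+h_j)\varrho_j^2\big).\tag{10}$$

Iterate this identity. Products of consecutive Jacobians are Jacobians of the flow, so (4) bounds them. $\square$

**Proof of tightness in Theorem 11.** In case (b), assume inductively that $\varrho_j\le R:=4CTw$ for $j<i$, where $C\ge1$ is the constant in (9). Then

$$\varrho_i\le\tfrac12R+2CT^2(1+h)R^2\le R,$$

because $T^2(1+h)R\to0$. Hence $\varrho_n\le R\to0$.

In case (a), write $w=\epsilon T^{-\gamma_n}$ with $\epsilon\to0$. The increasing sequence $a_k=\gamma_{k+1}-1$ begins with $0,1,\frac32,2$. It satisfies

$$a_{k+1}\le a_k+1,\qquad2a_{k+2}-3=a_k,\qquad2a_{k+1}-2\ge a_k.\tag{11}$$

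The last relation is an equality for $k=0,1$, and follows from $a_{k+1}\ge2$ otherwise.

We claim that $\varrho_i=O(\epsilon T^{-a_{n-i}})$. For $i=0$, this follows from the first relation. For $i\ge1$, estimate the term $j=i-1$ of (9) separately from the others. The induction hypothesis gives

$$\varrho_i=O\big(\epsilon T^{-a_{n-1}}+\epsilon^2T^{2-2a_{n-i+1}}+\epsilon^2T^{3-2a_{n-i+2}}\big),$$

and (11) proves the claim. Thus $\varrho_n=O(\epsilon)$. $\square$

On a synchronized grid, all interior nodes have the same reference state $x_*=\hat x(t_*)$. Number the coordinates so that $f(x_*)$ is parallel to the first axis, and put

$$\mathcal B(r,m)=x_*+[-r,r]\times[-m,m]^{d-1}.$$

**Lemma 14.** (One synchronized step)

Let $t_i$ be an interior node and $K_i\subseteq\mathcal B(r,m)$, where $r^2\le m\le r$. If $R=r+h_im$ is sufficiently small, then $\varrho_{i+1}\le CR$. If $t_{i+1}$ is also an interior node, then

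$$K_{i+1}\subseteq\mathcal B(r+Ch_im,\ m+Ch_imR).\tag{12}$$

**Proof.** Parametrize $\mathcal B(r,m)$ by $x(\xi)=x_*+\operatorname{diag}(r,m,\dots,m)\xi$. Let $\|\cdot\|$ be the $C^2$ norm on $|\xi|\le1$. By (7) and Assumption 7, the relaxation error in component $j$ is at most

$$C\max_\xi\big|D^2_\xi\,\Phi^j_{h_i}(x(\xi))\big|+Ch_ir^3,\qquad\text{and}\qquad h_ir^3\le h_imR.\tag{13}$$

Since $\nabla I\cdot f=0$, we have $I(x_*)=\partial_1I(x_*)=0$. Therefore $\tau(\xi):=h_iI(x(\xi))$ satisfies

$$\|\tau\|\le Ch_i(m+r^2)\le2Ch_im.$$

For any $g$ with bounded first and second derivatives, the chain rule now gives

$$\|g(\tau,x)-g(0,x_*)\|\le CR.\tag{14}$$

Take $g(\tau,x)=\Psi(h_i+\tau,x)$. Then (3), (13), and (14) show that $\varrho_{i+1}\le CR$.

If $t_{i+1}$ is interior, then $h_i$ is an integer, and

$$\Phi_{h_i}(x)=x+\tau g(\tau,x),\qquad g(\tau,x):=\int_0^1\partial_\tau\Psi(\mu\tau,x)\,d\mu.$$

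Here $g(0,x_*)=f(x_*)$. By (14), $\|\tau g_1\|\le Ch_im$ and $\|\tau g_l\|\le Ch_imR$ for $l\ne1$. As $x(\xi)$ is affine, these norms bound both the displacement and the second derivatives in (13). This proves (12). $\square$

**Proof of tightness in Theorem 12.** Theorem 11 covers $n=1$, so let $n\ge2$. By (3),

$$D\Phi_{t_1}(\hat q)=t_1f(x_*)\nabla I(\hat q)^\top+O(1).$$

All rows but the first are bounded, so (10) yields

$$K_1\subseteq\mathcal B\big(O(Tw),\,O(w+T^2w^2)\big).\tag{15}$$

*Fine grids.* Here $T^2w\to0$. Choose $m_1\asymp w$ and $r_1=Tm_1$ such that $K_1\subseteq\mathcal B(r_1,m_1)$. Define $r_i,m_i$ recursively by the right-hand side of (12).

Suppose that $m_j\le2m_1$ for $j\le i$. Then $r_j+h_jm_j=O(Tw)$ and $r_j^2\le m_j\le r_j$, so Lemma 14 applies. Summing the increments gives $m_{i+1}\le m_1+O(T^2w^2)\le2m_1$. The induction reaches the last interior node, and Lemma 14 gives $\varrho_n=O(Tw)\to0$.

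*Coarse grids.* The estimates use $w$ only as an upper bound on side lengths. Since $\beta_n<2$, we may therefore assume $T^2w\ge1$. Put

$$\zeta_i=T^{-1}(T^2w)^{2^{i-1}}.$$

Then $\zeta_{i+1}=T\zeta_i^2\ge\zeta_i$, and $w\ll T^{-\beta_n}$ means that $\zeta_n\to0$.

We claim that $K_i\subseteq\mathcal B(r,r^2)$ for some $r=O(\zeta_i)$ at each interior node. For $i=1$, this is (15). In the inductive step, $R=r+h_ir^2=O(\zeta_{i+1})$, and (12) gives $K_{i+1}\subseteq\mathcal B(O(R),O(R^2))$. On the last interval, Lemma 14 gives $\varrho_n=O(\zeta_n)\to0$. $\square$

### 4.2 | Collapse of convex relaxations

The shear turns a spread of frequencies into a spread of phases. Chords turn the latter into a larger spread of frequencies. We follow this feedback through single feasible points.

**Definition 15.** (Seeds)

An *$m$-seed* at node $t_i$ is a point $\langle\theta,u\rangle_i\in K_i$ with

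$$|u_1|\ge m,\qquad|u|\le\Lambda m,\qquad\theta^2\le\Lambda m.$$

The constant $\Lambda\ge12C_0/c_0$ is fixed as follows. By (A1), moving from $\hat q$ a small distance $s$ along axis $k_*$ gives $|u_1|\asymp s$ and $|(\theta,u)|=O(s)$. We take $\Lambda$ so large that, whenever $m\ll w$, this produces an $m$-seed in $K_0$ with $\theta=O(m)$.

In all collapse proofs, we start from such a seed with

$$m_0=Aw^*\ll w,\qquad A\to\infty,\qquad A\le\log T.\tag{16}$$

**Lemma 16.** (Growth of a seed)

Let a convex relaxation have an $m$-seed $\langle\theta,u\rangle_i$, where $m\to0$.

(a) Suppose that $\Theta\ge|\theta|$ and $m(t_j-t_i)\ge2\Theta$. Then, for one choice of sign, $K_j$ contains points $\langle\pm\Theta,O(m)\rangle_j$ and $\langle\pm\Theta/2,O(m)\rangle_j$.

(b) If in addition $m\ll\Theta^2\ll1$, then $K_j$ contains an $m'$-seed with $m'=c_0\Theta^2/8$.

(c) If $m(T-t_i)\ge2$, then the relaxation collapses.

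**Proof.** The segment from $\hat x(t_i)$ to the seed lies in $K_i$. By Lemma 5, its $u$-coordinates are $O(m)$. Its image under the flow stays in $U$ and hence lies in $K_j$. By (5), the phase along this image varies continuously from $0$ to a number of absolute value at least $m(t_j-t_i)-|\theta|$. The intermediate value theorem proves (a).

In case (c), the phases at time $T$ cover an interval of length $1$. Every point of $\Gamma$ is then within $O(m)$ of $K_n$.

For (b), let $\langle\theta',u'\rangle_j$ be the midpoint of $\hat x(t_j)$ and the first point in (a). Lemma 5 gives

$$|u_1'|\ge\tfrac14c_0\Theta^2-O(m),\qquad|u'|\le\tfrac14C_0\Theta^2+O(m),\qquad|\theta'|\le\Theta.$$

This is an $m'$-seed. $\square$

**Proof of collapse in Theorem 12.** *Coarse grids.* We construct $m_i$-seeds at the nodes $t_i$, $i\le n-1$, with

$$m_iT^2\asymp(m_0T^2)^{2^i}=A^{2^i}T^{2^{i+1-n}}.$$

For $i\le n-2$, put $\Theta=m_ih_i/2$. The displayed formula gives $m_i\ll\Theta^2\ll1$. In particular, $\Theta$ exceeds the phase of the seed. Lemma 16(b) supplies the next seed, with $m_{i+1}\asymp m_i^2T^2$. Finally $m_{n-1}T\to\infty$ and $m_{n-1}\to0$, so Lemma 16(c) applies.

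*Fine grids.* We prove a statement that will be used again:

$$\text{an $m$-seed at a time $o(T)$ with $T^{-2}\ll m\ll1$ forces collapse.}\tag{17}$$

Choose $\omega\to\infty$ with $\omega\le\log T$ and $\omega\ll T\sqrt m$ for the initial value of $m$. While $m<4/T$, apply Lemma 16(b) with $\Theta=\omega\sqrt m$. One such round takes time at most $2\omega/\sqrt m+h$ and multiplies $m$ by $c_0\omega^2/8\ge4$.

The hypotheses of the lemma hold uniformly over the rounds. There are $O(\log T)$ rounds, and summing the geometric series shows that they take time $o(T)$. At the end, $4/T\le m\ll1$, so Lemma 16(c) proves (17). The seed (16) satisfies its hypotheses. $\square$

### 4.3 | Collapse of box relaxations

At an oblique node, the box around a short arc of the orbit also extends across the orbit. This allows the feedback to start much earlier.

We say that $y\in K_j$ has *room* $\rho$ if $y+v\in\Box K_j$ for all state vectors $v$ with $|v|\le\rho$. Let $t_j$ be $\eta$-oblique and $\Theta\to0$. Suppose that $K_j$ contains, with the same sign,

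$$\langle\pm\Theta+o(\Theta),o(\Theta)\rangle_j\qquad\text{and}\qquad y=\langle\pm\Theta/2+o(\Theta),o(\Theta)\rangle_j.\tag{18}$$

Then *$y$ has room $\eta\Theta/4$*. Indeed, $K_j$ contains $\hat x(t_j)$, and the two points differ from it by $\pm\Theta\dot{\hat x}(t_j)+o(\Theta)$ and $\pm\frac12\Theta\dot{\hat x}(t_j)+o(\Theta)$.

Given constants $L_0\ge1$ and $\mu_0\in(0,1)$, a *window* is either one shooting interval of length $L\ge L_0$, or a run of consecutive intervals of total length $L\in[L_0,2L_0]$. It is *admissible* if those of its intervals that do not start at an $\eta$-oblique node have total length at most $\mu_0$.

**Lemma 17.** (Frequency gain in a window)

There are constants $L_0,\mu_0,C_1$, independent of $\eta$, such that every box relaxation has the following property. Let $[t_k,t_l]$ be an admissible window of length $L$. Let $y=\langle\theta,u\rangle_k\in K_k$ and $\lambda>0$, with $|u|$ and $L\lambda$ sufficiently small. Suppose that $\Phi_{t_j-t_k}(y)$ has room $C_1\lambda$ at every $\eta$-oblique node with $k\le j<l$. Then $K_l$ contains a point with coordinates $(\theta+Lu_1,u)+e$, where

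$$|e|\le2C_0(L\lambda)^2,\qquad\sigma e_1\ge\tfrac12c_0(L\lambda)^2.\tag{19}$$

**Proof.** By (A2), there is a state vector $v=O(\lambda)$ with $\nabla I(y)\cdot v=\lambda$. The coordinates of $y\pm v$ have mean $(\theta,u)+O(\lambda^2)$. Their half-difference $\delta=(\delta_0,\delta')$ satisfies $|\delta|=O(\lambda)$ and $\delta_1=\lambda+O(\lambda^2)$.

By (5), the coordinates of $\Phi_L(y\pm v)$ have mean $(\theta+Lu_1,u)+O(L\lambda^2)$ and half-difference

$$(\delta_0+L\delta_1,\ \delta')=\big(L\lambda(1+O(1/L+\lambda)),\ O(\lambda)\big).$$

For large $L_0$, Lemma 5 shows that the midpoint $\bar y$ of these two points satisfies (19), with $\frac32$ and $\frac34$ in place of $2$ and $\frac12$. Fix such an $L_0$.

If the window is one interval, it starts at an oblique node. Taking $C_1\lambda\ge|v|$ gives $y\pm v\in\Box K_k$, so $\bar y\in K_l$ by Definition 9.

Otherwise $L\le2L_0$. Starting from $y_k=y$ and $v_k=v$, put $y_j^\pm=\Phi_{h_j}(y_j\pm v_j)$ and

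$$v_{j+1}=\tfrac12(y_j^+-y_j^-),\qquad y_{j+1}=\begin{cases}\tfrac12(y_j^++y_j^-)&\text{if $t_j$ is $\eta$-oblique},\\ \Phi_{h_j}(y_j)&\text{otherwise.}\end{cases}$$

Near $\Gamma$, the map $\Phi_{h_j}$ has Lipschitz constant at most $\exp(Ch_j)$. Together with (4), this gives successively

$$v_j=O(\lambda),\qquad\tfrac12(y_j^++y_j^-)-\Phi_{h_j}(y_j)=O(h_j\lambda^2),\qquad y_j-\Phi_{t_j-t_k}(y)=O(\lambda^2).$$

These are all state vectors, and the constants depend only on $L_0$ and the dynamics. For large $C_1$, it follows that $y_j\pm v_j\in\Box K_j$ at oblique nodes. By induction and Definition 9, $y_j\in K_j$ for all $j\le l$.

The sequences $y_j\pm v_j$ follow the exact flow, except for jumps of size $O(h_j\lambda^2)$ on intervals starting at nonoblique nodes. Hence $|y_l-\bar y|=O(\mu_0\lambda^2)$. For small $\mu_0$, the point $y_l$ satisfies (19). $\square$

**Proof of collapse in Theorem 11(a).** Suppose that there is an $m$-seed at $t_i$, $i\le n-2$, with phase $o(mT)$ and $mT\to0$. Put $\Theta=mh_i/2$. By Lemma 16(a) and (18), there is a point

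$$y=\langle\pm\Theta/2,O(m)\rangle_{i+1}\in K_{i+1}\quad\text{with room }C_1\lambda,\qquad\lambda:=\frac{\eta\Theta}{4C_1}\asymp mT.\tag{20}$$

If $T^{-4}\ll m\ll T^{-2}$, apply Lemma 17 to the next interval, and put

$$m'=\tfrac14c_0(h_{i+1}\lambda)^2\asymp m^2T^4\gg m.$$

The resulting point satisfies $|u_1|\ge m'$ and $|u|\le\Lambda m'$. Its phase is $O(mT+m')$, which is both $o(\sqrt{m'})$ and $o(m'T)$. It is thus an $m'$-seed at $t_{i+2}$ that again meets the phase condition. So two intervals square the quantity $mT^4$, up to a constant.

Write $n=2p+1$ or $n=2p+2$. By (2), $4-\gamma_n$ equals $3\cdot2^{-p}$ or $2\cdot2^{-p}$, respectively. Starting from (16), we obtain $m_k$-seeds at $t_{2k}$, $k\le p$, with

$$m_kT^4\asymp A^{2^k}T^{(4-\gamma_n)2^k}.$$

For $k<p$, this quantity tends to infinity and is at most $T^{3/2+o(1)}$, so each step is justified.

If $n$ is odd, then $m_p\asymp A^{2^p}/T$ at node $t_{n-1}$. Lemma 16(c) gives collapse.

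If $n$ is even, then $m_p\asymp A^{2^p}/T^2$ at node $t_{n-2}$. Take $y\in K_{n-1}$ from (20), and $v$ as in the proof of Lemma 17. With $L=h_{n-1}$, we have $\lambda\to0$ and $L\lambda\to\infty$. The identity

$$y=(1-\mu)(y+\mu v)+\mu\big(y-(1-\mu)v\big)$$

and Definition 9 show that $K_n$ contains a point within $O(\mu)$ of $\Phi_L(y+\mu v)$. As $\mu$ runs through $[0,2/(L\lambda)]$, the phase of $\Phi_L(y+\mu v)$ changes by $2+o(1)$, while its $u$-coordinates are $o(1)$. This is collapse. $\square$

**Proof of collapse in Theorem 11(b).** By Lemma 19 in the Appendix, we can fix $\eta>0$ and a window length $L\asymp1+h$ such that a bounded number of consecutive windows always includes an admissible one.

Start from (16) and put $\omega=A^{1/20}$. We enlarge the seed in rounds while $m<\omega^4/T^2$. For the current value of $m$, define

$$\Delta=(mL)^{-1/3}+L,\qquad\Theta=\omega^2m\Delta,\qquad J=\lceil\Delta/L\rceil,$$

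and choose $\lambda>0$ by $J(L\lambda)^2=\omega m$. Since $m\ge m_0$ and the grid is fine, $\Delta=O(TA^{-1/3})$. Uniformly over the rounds, we therefore have

$$\frac{\lambda^2}{\Theta^2}\le\frac1{\omega^3mL\Delta^3}\le\omega^{-3},\qquad\frac{\Theta^2}m\le\frac{\omega^8\Delta^2}{T^2}\to0,\qquad L\lambda\to0.\tag{21}$$

Assume that the current seed has phase at most $\Theta$ in absolute value, as is true initially. After time $O(\omega^2\Delta)$, Lemma 16(a) gives points with phases $\pm\Theta$ and $\pm\Theta/2$ and with $u=O(m)$. Move the first point by the exact flow. Move the second by Lemma 17 on each of the next $J$ admissible windows, and by the exact flow between them.

This takes time $O(JL)=O(\Delta)$. By (19), the increments $e$ have total size $O(\omega m)$. At every stage, both points therefore have $u=O(\omega m)$, and their phases have changed by $O(\omega m\Delta)=o(\Theta)$. The same holds for their exact images within the next window. Thus (18) holds at the oblique nodes. Since $\lambda\ll\Theta$ by (21), the second point has the required room. This justifies all $J$ applications of Lemma 17 inductively.

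At the end of the round, the second point satisfies

$$\sigma u_1\ge\tfrac12c_0\omega m-O(m),\qquad|u|\le2C_0\omega m+O(m),\qquad|\theta|\le\Theta.$$

By (21), it is an $m'$-seed with $m'=c_0\omega m/4\ge8m$. As $\Theta$ increases with $m$, the phase condition holds in the next round.

There are $O(\log T)$ rounds, of total duration

$$O\big(\omega^2((m_0L)^{-1/3}+L\log T)\big)=O\big(\omega^2T(A^{-1/3}+1/\log T)\big)=o(T).$$

They end with $\omega^4/T^2\le m=O(\omega^5/T^2)$. Statement (17) completes the proof. $\square$

## 5 | RESULTS FOR A MODEL PROBLEM

We apply the theorems to the Lotka–Volterra problem

$$\min_{q\in[\underline q,\bar q]}\ \|x(T)-(1,1)\|_2^2,\qquad\dot x_1=x_1-x_1x_2,\quad\dot x_2=x_1x_2-x_2,\quad x(0)=(q,1),\tag{22}$$

where $1<\underline q<\bar q$. Its orbits are level curves of $V=x_1-\ln x_1+x_2-\ln x_2$. The period $P=p(V)$ is analytic and strictly increasing [10]. We choose $[\underline q,\bar q]$ to avoid any zeros of $p'$, which are isolated. Let $\mathcal X\subset(0,\infty)^2$ contain the orbits in its interior.

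Assumption 2 holds, because

$$\partial_1P(q,1)=p'(V)(1-1/q)\ne0,\qquad\nabla P\cdot\ddot x=-p'(V)\,\dot x^\top\nabla^2V\dot x\ne0.$$

Fix a tolerance $\varepsilon>0$ smaller than the minimum of the objective on the union of these orbits. An interval is *fathomed* if its relaxation, built as in Section 3, has value at least the optimum of (22) minus $\varepsilon$. Let $N(T)$ be the least number of fathomed intervals that partition $[\underline q,\bar q]$. This is the number of leaves of the smallest tree that branches on $q$ and uses these bounds.

**Corollary 18.** (Size of the smallest tree)

For the scaled $\alpha$BB relaxation under Assumption 7, $N(T)$ has the exact orders in Table 2. The lower bounds hold for all box relaxations in the first two rows, and for all convex relaxations in the last two.

**TABLE 2** Tree sizes for problem (22)

| Grids | Order of $N(T)$ |
|---|---|
| Equidistant, $n$ fixed | $T^{\gamma_n}$, that is, $T,\ T^2,\ T^{5/2},\ T^3,\ T^{13/4},\dots$ |
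| Equidistant, $n\ge\log^2T$ | $T^3+T^4/n$ |
| Best grid for each leaf, $n$ fixed and all $h_i\ge T/(2n)$ | $T^{\beta_n}$, that is, $T,\ T^{3/2},\ T^{7/4},\dots$ |
| Best grid for each leaf, $h\le T/\log^2T$ | $T^2$, attained with one node per period |

**Proof.** There is $c>0$ such that, for large $T$, every interval of length at most $cw^*$ is fathomed. Otherwise a sequence with $w\ll w^*$ would contradict tightness. For the first two rows, note that the tightness proof of Theorem 11 used neither obliqueness nor (8). For the third row, place the nodes at the maxima of $\hat x_2$ nearest to $iT/n$. For the fourth, use all its maxima. This proves $N(T)=O(1/w^*)$.

For the lower bounds, call $q$ *good* if the relevant collapse statement applies with this reference point. In the last two rows, all points are good.

In the first row, each interior phase $t_i/P(q,1)$ is monotone in $q$, with derivative of order $T$. The phases of the turning points depend smoothly on $q$. Hence the set of $q$ with a nonoblique interior node has measure $O(\eta)$.

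In the second row, (8) holds for all $q$ if $h$ is small and $\nu\le1$. Otherwise $kh/P(q,1)$ is monotone in $q$ with derivative of order $h$, and (8) fails on a set of measure $O(\nu)$. For small fixed $\eta$ and $\nu$, at least half of $[\underline q,\bar q]$ is therefore good.

Since $(1,1)\in\operatorname{conv}\Gamma$, collapse drives the lower bound to zero and prevents fathoming. So there is $C$ such that, for large $T$, fathomed intervals containing a good point have length at most $Cw^*$. Covering the good points takes at least a constant times $1/w^*$ such intervals. $\square$

## 6 | EXTENSIONS

Polynomial sufficient conditions hold beyond periodic motion. Suppose that $\hat x$ stays in a compact subset of the interior of $\mathcal X$, the steps are bounded, and the Hessian enclosures are $O(h_i)$. If

$$|D\Phi_\tau(\hat x(t))|\le C(1+\tau)^k\qquad\text{for all }t,\tau\ge0,$$

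then the proof of Lemma 13 gives $\varrho_i\le CT^kw+CT^{k+1}\max_{j<i}\varrho_j^2$. The relaxation is therefore tight for $w\ll T^{-(2k+1)}$. Theorem 11 shows that this exponent is sharp for $k=1$.

The lower bounds concern relaxations built forward along the grid. They do not cover

- additional information, such as first integrals, objective cuts, or nonconvex Taylor models carried across the nodes [11];
- branching on the shooting variables;
- nonlinear changes of coordinates that remove the curvature in (A2). In the coordinates $(\phi,u)$, for instance, the flow is affine.

We have not determined the critical width between the coarse and fine regimes, or for a number of controls that grows with $T$. All results are asymptotic, and Corollary 18 counts leaves rather than running time.

## 7 | SUMMARY

For the oscillators of Assumption 2 and accurate Hessian enclosures, we determined the critical width of the multiple shooting $\alpha$BB relaxation on the grids of Table 1. Bounded nonresonant equidistant steps give a cubic law in the horizon, which even exact convex hulls over boxes cannot improve. Synchronizing the nodes with a point of axis-parallel velocity gives a quadratic law, which is optimal among convex relaxations on fine grids. On coarse grids, the recursion (2) gives the exact cost of each additional node.

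## REFERENCES

1. Diedam H, Sager S. Global optimal control with the direct multiple shooting method. *Optim Control Appl Meth.* 2018;39:449-470.
2. Androulakis IP, Maranas CD, Floudas CA. αBB: a global optimization method for general constrained nonconvex problems. *J Global Optim.* 1995;7:337-363.
3. Adjiman CS, Dallwig S, Floudas CA, Neumaier A. A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. *Comput Chem Eng.* 1998;22:1137-1158.
4. Bock HG, Plitt KJ. A multiple shooting algorithm for direct solution of optimal control problems. *Proceedings of the 9th IFAC World Congress.* Budapest; 1984:242-247.
5. Lohner RJ. Computation of guaranteed enclosures for the solutions of ordinary initial and boundary value problems. In: Cash JR, Gladwell I, eds. *Computational Ordinary Differential Equations.* Oxford: Clarendon Press; 1992:425-436.
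6. Kühn W. Rigorously computed orbits of dynamical systems without the wrapping effect. *Computing.* 1998;61:47-67.
7. Houska B, Villanueva ME, Chachuat B. Stable set-valued integration of nonlinear dynamic systems using affine set-parameterizations. *SIAM J Numer Anal.* 2015;53:2307-2328.
8. Schaber SD, Scott JK, Barton PI. Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs. *J Global Optim.* 2019;73:113-151.
9. Lampel R, Sager S. An adaptive multiple shooting strategy for optimal control. *Optimization Online.* 2026.
10. Waldvogel J. The period in the Lotka–Volterra system is monotonic. *J Math Anal Appl.* 1986;114:178-184.
11. Lin Y, Stadtherr MA. Validated solutions of initial value problems for parametric ODEs. *Appl Numer Math.* 2007;57:1145-1162.

## APPENDIX

The following lemma supplies the windows used in Theorem 11(b).

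**Lemma 19.** (Admissible windows are frequent)

There are integers $z_0,k_0$ such that for every $\nu>0$ there is $\eta>0$ with the following property. On an equidistant grid satisfying (8), form windows of $\ell=\lceil L_0/h\rceil$ intervals. Then any $z_0+1$ consecutive nonoverlapping windows include an admissible one.

**Proof.** Either $\ell=1$ or $\ell h\in[L_0,2L_0]$, so these runs are windows, and $\ell h\asymp1+h$. Let $Z\subset\mathbb R/\mathbb Z$ be the set of turning points. By (A3) and compactness of $\mathcal Q_0$, its cardinality is bounded by a constant $z_0$. For the same reason, every node that is not $\eta$-oblique lies within $O(\eta)$ of $Z$ modulo $1$.

For small $h$, the intervals of a window that start at such nodes have total length $O(\eta+h)$. Hence there is $h_*\in(0,1)$ such that all windows are admissible when $h\le h_*$ and $\eta$ is small.

Now let $h>h_*$, and put $k_0=(z_0+1)\lceil L_0/h_*\rceil$. The $z_0+1$ windows contain at most $k_0$ starting nodes. By (8), any two of them are at distance at least $\nu h_*$ modulo $1$. For small $\eta$, each point of $Z$ therefore accounts for at most one nonoblique starting node. At least one window has none. $\square$
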